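\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\Large\bfseries Universality of Local Weighted Averaging\\ in Sparse Latent Feature Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a network with bounded mean degree, the degree distribution of a given vertex can only be learned by borrowing information from other vertices. Averaging over neighbours is usually justified by a smoothness assumption. We show that, in every random connection model whose connection probabilities are not too close to one, the required smoothness is \emph{necessary} for consistent estimation, even by a genie who knows the model and the latent features of all other vertices. We then construct a local weighted average, which uses no knowledge of the model, and is consistent on the large components whenever the genie is. Its risk is bounded by a power of the genie's risk. The latent space and the feature distribution are arbitrary, and the network may be critical. The results cover degrees, all rooted subgraph densities, and the law of the whole neighbourhood of a vertex. The main tool is a second-order inequality of Aizenman--Kesten--Newman type for electrical networks.
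\end{abstract}

{\bf Keywords:} local degree distribution, local weighted averaging, oracle inequality, percolation, random connection model, universal consistency.

\section{Introduction}\label{sec:intro}

Many networks are modelled by giving each vertex a latent feature, and letting the features determine which edges are likely. Two vertices of such a network need not have the same degree distribution, nor the same tendency to lie in triangles. It is then natural to ask for these quantities at one particular vertex, the \emph{origin}.

Serra and Mandjes~\cite{SM} posed this problem for the random connection model~\cite{Penrose}, with features in a possibly infinite-dimensional space. They argued that nearby vertices should have similar expected degrees, proposed a weighted average of the degrees around the origin, and bounded its error in terms of the variation of the expected degree. Among the problems they left open are a better choice of the neighbourhood size, and the extension to other local features such as the clustering coefficient. Their proposal also raises a more basic question. In which models can local features be learned at all, and does averaging succeed in all of them?

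\vspace{3mm}

We answer this question for networks with bounded expected degrees. Our benchmark is a \emph{genie} who sees the graph, knows the model, and is told the features of all vertices but the origin. We construct one estimator, computed from the graph, such that for origins in large components
\[
\text{the genie is consistent}\quad\Longleftrightarrow\quad\text{the estimator is consistent}.
\]
This holds along every sequence of models that satisfy a mild softness condition on the connection function (Theorem~\ref{th:main}). Thus neither knowledge of the model, nor global information about the graph, enlarges the class of models in which consistent estimation is possible.

Our first result is an oracle inequality. The degrees that are averaged also determine which vertices are close to the origin, and at bounded degree this causes a bias of order one. We remove the bias by giving each edge the weight that one endpoint would have if the other were absent. Near a percolation threshold, deleting a vertex can change the weights drastically. We prove that nevertheless, up to logarithms, the variance is in every model at most that of an average of independent observations along a path.

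Our second result is a converse. A vertex with a single neighbour could be any of the potential neighbours of that neighbour, and the genie cannot tell which. The genie's risk therefore controls the same roughness functional that governs the bias of the estimator. A cross-validation step joins the two results. When the model percolates uniformly and connection probabilities stay away from one, a genie risk $R^*$ leads to a risk of essentially $(R^*)^{1/3}$, and the exponent $1/3$ cannot be improved.

As far as we know, no necessary and sufficient condition of this kind was available. Maugis~\cite{Maugis} proves consistency and asymptotic normality of rooted subgraph counts when the degrees diverge; cf.~\cite{SR} for their use in identifying latent positions. Gjorgjevski et al.~\cite{GKBD} analyse local averages of external labels, assuming a Euclidean latent space and H\"older smoothness. Our theorem is closer in spirit to Stone's universal consistency theorem~\cite{Stone}, although here the design is unobserved and may change arbitrarily with the size of the network.

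Several ingredients have precedents. Leaving out a vertex, so as to separate the choice of a neighbourhood from the edges being averaged, is used in~\cite{AK} for the graphon smoother of~\cite{ZLZ}. The reduction of a general graph to a path appears in~\cite{PSST}. Differentiating in the intensity along an exploration is the method of Aizenman, Kesten and Newman~\cite{AKN,Newman}; cf.\ also the two-ghost inequality of~\cite{Hutchcroft}. We apply it at second order to a Laplacian log-determinant, which we express through return probabilities as in~\cite{Lyons}. For second differences of effective resistances in uniformly elliptic networks, cf.~\cite{Rossignol}.

Section~\ref{sec:model} describes the model and the benchmark, and Section~\ref{sec:estimator} the estimator. The oracle inequality is in Section~\ref{sec:oracle}, and the data-driven choice of scale in Section~\ref{sec:cv}. Section~\ref{sec:converse} contains the converse and the main theorem, which is applied in Section~\ref{sec:appl}. Sections~\ref{sec:concl} and~\ref{sec:future} conclude and list open problems. Proofs are collected in Appendix~\ref{apx}.

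\section{A Model for Sparse Heterogeneous Networks}\label{sec:model}

Let $F$ be a distribution on a standard Borel space $\mathbb X$, and let $W:\mathbb X^2\to[0,1]$ be symmetric and measurable. The graph $G$ has a Poisson$(n)$ number of vertices, with i.i.d.\ features $X_i\sim F$. Given the features, distinct vertices $i,j$ are joined, written $i\sim j$, independently with probability $W(X_i,X_j)$. The main example is $W(x,y)=\rho(\mathrm{dist}(x,y))$ on a metric space. All of $\mathbb X$, $F$ and $W$ may depend on $n$. We put $\nu:=nF$.

The origin is an extra vertex $0$ with feature $X_0\sim F$. By the Mecke formula~\cite{LP}, an expected sum over tuples of distinct vertices equals the corresponding integral over newly inserted vertices, with features integrated against $\nu$ and edges drawn from the model. In particular, the origin is a typical vertex. (In~\cite{SM} the graph is directed, and the number of vertices and $X_0$ are fixed.)

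Given $X_0=x$, the degree of the origin is Poisson with mean $\lambda(x)$. Throughout we assume that, for some $K\ge1$,
\begin{equation}\label{B}\tag{B}
\lambda(x):=\int W(x,y)\,\nu(dy)\le K,\qquad x\in\mathbb X .
\end{equation}

A \emph{motif} is a connected graph $H$ on $\{0,\dots,k\}$, $k\ge1$, numbered so that every vertex but $0$ has a neighbour with a smaller number. A \emph{copy} of $H$ with root $i$ is a tuple $(i,J)=(i,j_1,\dots,j_k)$ of distinct vertices among which the edges prescribed by $H$ are present. Our target is the expected number of copies rooted at the origin,
\[
f(x_0):=\int\prod_{\{l,l'\}\in H}W(x_l,x_{l'})\,\nu(dx_1)\cdots\nu(dx_k)\in[0,K^k].
\]
We abbreviate $f_i:=f(X_i)$. For a single edge $f=\lambda$, and for a triangle $f/\lambda^2$ is the local clustering coefficient.

A vertex in a small component has too few vertices to borrow from. We therefore consider the set $V_N$ of vertices whose component has at least $N$ vertices, and put $\theta_N(x):=\Prob(0\in V_N\mid X_0=x)$. The risk of an estimator $\hat f$ is
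\[
R_N(\hat f):=\E\big[(\hat f_0-f_0)^2\,\ind\{0\in V_N\}\big]=\frac1n\,\E\sum_{o\in V_N}(\hat f_o-f_o)^2 .
\]
The \emph{genie risk} $R_N^*$ is the infimum of the first expectation over all functions $\hat f_0$ of the model, the graph, and the features $X_i$, $i\ne0$. Finally, the \emph{roughness} of $f$ is
\begin{equation}\label{eq:rough}
\cE_N:=\frac1n\,\E\sum_{j\in V_N}\ \min_{c\in\mathbb R}\sum_{i\sim j}(f_i-c)^2 .
\end{equation}
It compares vertices that share a neighbour. Adjacent vertices may differ, as they do in a bipartite network.

\section{An Estimator for Local Motif Densities}\label{sec:estimator}

Plain averages of degrees are inconsistent under~\eqref{B}. In an Erd\H{o}s--R\'enyi graph with $\lambda>1$, for instance, the giant component holds a fraction $\theta<1$ of the vertices, and its mean degree is $\lambda(2-\theta)$. The estimator has to undo this selection effect without knowing the model.

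In view of~\eqref{eq:rough}, we average over vertices reached in an even number of steps. To keep track of parity we use the \emph{double cover} of $G$. It has two \emph{lifts} $i^+,i^-$ of each vertex $i$, and the edges $i^+j^-$ and $i^-j^+$ whenever $i\sim j$. Let $L$ be its Laplacian, so that $v^\top Lv$ is the sum of the squared increments of $v$ over the edges.

Fix an integer scale $m\ge4$, and put $b:=m/10$. Declare each vertex an \emph{anchor} independently with probability $1/m$, and let $\cA$ be the set of anchors. Give the lifts of $i$ the mass $\mu_{i^\pm}:=1+b\,\ind\{i\in\cA\}$, and define
\[
M:=\mathrm{diag}(\mu),\qquad Q:=M+m^2L,\qquad S:=Q^{-1}.
\]
We write $Q^G,S^G$ when the graph needs to be specified, and $S^\circ:=(I+m^2L)^{-1}$. Consider the walk that crosses each edge at rate $m^2$ and is killed at rate $\mu$. Started at $a$, it spends an expected time $S(a,c)$ at $c$, and it visits $c$ with probability $S(a,c)/S(c,c)$. Consequently
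\begin{equation}\label{eq:green}
0\le S(a,c)\le S^\circ(a,c),\quad S(a,c)\le S(c,c)\le\frac1{\mu_c},\quad \sum_cS(a,c)\mu_c=1,
\end{equation}
and $S^\circ$ is symmetric and stochastic. The weights are obtained by averaging over the anchors,
\[
w_{oi}(G):=\E\big[S(o^+,i^+)\,\big|\,G,\ o\in\cA\big],
\]
and the estimator at the vertex $o$ is
\begin{equation}\label{eq:est}
\hat f^{(m)}_o:=\min\Bigg\{\log m,\ \frac{\sum_{(i,J)}w_{oi}(G-J)}{\sum_iw_{oi}(G)}\Bigg\}.
\end{equation}
The upper sum runs over the copies of $H$ with $o\notin J$, and $G-J$ is the graph with the vertices of $J$ deleted. For degrees, the numerator is $\sum_{j\neq o}\sum_{i\sim j}w_{oi}(G-j)$. Using $w_{oi}(G)$ for every edge would give an ordinary weighted average of degrees.

\begin{remark}
The extra mass at $o$ keeps all weights below $10/m$, even when deleting $J$ leaves $o$ in a tiny component. The other anchors allow us to analyse many origins with one matrix.\hfill$\Diamond$
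\end{remark}

\section{An Oracle Inequality}\label{sec:oracle}

The following bound requires nothing beyond bounded expected degrees.

\begin{theorem}[Oracle bound]\label{th:oracle}
Assume~\eqref{B}. There are constants $C=C(K,H)$ and $\kappa=\kappa(H)$ such that, for all $4\le m\le N$,
\begin{equation}\label{eq:oracle}
R_N(\hat f^{(m)})\le C(\log m)^{\kappa}\Big(m^2\cE_N+\frac1m\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Sections~\ref{apx:reduction}--\ref{apx:oracle}.
\end{proof}

The first term is the squared bias accumulated in about $m^2$ steps of the walk. The second is the variance one would get on a path with independent observations, where the walk visits about $m$ vertices.

The second term is the difficult one. A natural approach is to compute the weights from one part of the vertices, and to count edges towards the other part. But setting aside a fraction $\varepsilon$ of the vertices may break a critical component, and the general bound of~\cite{Newman} only protects pieces of size $\varepsilon^{-2}$. We avoid splitting, and control the dependence through the pairs of vertices whose insertions have correlated effects on $S$. The total correlation is bounded by the second derivative of $\E\log\det Q$ in the intensity, which we show to be at most of order $n$, up to powers of $\log m$, in every model.

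\section{Choice of the Scale $m$}\label{sec:cv}

The criterion of~\cite{SM} validates on edges of the origin alone, and under~\eqref{B} there are only boundedly many of these. We pool the criterion over all large components. It then suffices to set aside a polynomially small fraction of the vertices.

Put each vertex in a validation set independently with probability $\varepsilon:=n^{-3/(4k)}$. Let $G'$ be the graph on the other vertices, and $V_N'$ the analogue of $V_N$ for $G'$. For $i\in V_N'$, let $Y_i$ be $\varepsilon^{-k}$ times the number of copies $(i,J)$ with $J$ inside the validation set. Let $\hat m$ minimise
\[
\mathrm{CV}(m):=\sum_{i\in V_N'}\big\{\hat f_i^{(m)}(G')-Y_i\big\}^2
\]
over the powers of two in $[4,N]$. From now on, $\hat f_o:=\hat f_o^{(\hat m)}(G')$ for $o\in V_N'$, and $\hat f_o:=0$ otherwise. Given $H$, this estimator uses only the graph and the numbers $n$ and $N$.

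\begin{theorem}[Adaptation]\label{th:cv}
Assume~\eqref{B} and $4\le N\le n^{1/k}$. Then, with $C=C(K,H)$,
\[
R_N(\hat f)\le C\min_{4\le m\le N}(\log m)^{\kappa}\Big(m^2\cE_N+\frac1m\Big)+Cn^{-1/(9k)} .
\]
\end{theorem}
\begin{proof}
See Section~\ref{apx:cv}.
\end{proof}

For degrees $k=1$, so $N$ may be proportional to $n$.

\section{A Converse, and Universality}\label{sec:converse}

We call the model \emph{soft} if, for some $\alpha>0$,
\begin{equation}\label{S}\tag{S}
\int\big\{(1-W(x,y))^{-\alpha}-1\big\}\,\nu(dy)\le K,\qquad x\in\mathbb X .
\end{equation}
If $W$ is bounded away from one, then~\eqref{B} implies~\eqref{S} for every $\alpha$, after increasing $K$.

\begin{theorem}[Smoothness is necessary]\label{th:converse}
Assume~\eqref{B} and~\eqref{S}. Then, with $C=C(K,H,\alpha)$ and for every $N$,
\[
\cE_N\le C\,(R_N^*)^{\alpha/(2+2\alpha)} .
\]
If moreover $\theta_N(x)\ge\theta>0$ for all $x$, then $\cE_N\le C\theta^{-1}(R_N^*)^{\alpha/(1+\alpha)}$.
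\end{theorem}
\begin{proof}
See Section~\ref{apx:converse}.
\end{proof}

This lower bound on $R_N^*$ holds for each individual model. It leads to our main result.

\begin{theorem}[Universality]\label{th:main}
Assume~\eqref{B}, \eqref{S} and $4\le N\le n^{1/k}$. For each $\eta\in(0,1)$ there is a constant $C=C(K,H,\alpha,\eta)$ such that
\begin{equation}\label{eq:main}
R_N^*\ \le\ R_N(\hat f)\ \le\ C\Big\{(R_N^*)^{\gamma}+\frac1N\Big\}^{1-\eta}+Cn^{-1/(9k)},\qquad\gamma=\frac{\alpha}{6+6\alpha}.
\end{equation}
If $\theta_N\ge\theta>0$, then $\gamma$ may be doubled, with $C$ depending also on $\theta$. In particular, along any sequence of such models with $K,\alpha$ fixed and $N\to\infty$,
\[
R_N^*\to0\quad\Longleftrightarrow\quad\cE_N\to0\quad\Longleftrightarrow\quad R_N(\hat f)\to0 .
\]
\end{theorem}
\begin{proof}
The genie can compute $\hat f$, which gives the first inequality. Taking $m$ of the order $\min\{N,\cE_N^{-1/3}\}$ in Theorem~\ref{th:cv} gives
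\[
R_N(\hat f)\le C\big(\cE_N^{1/3}+1/N\big)^{1-\eta}+Cn^{-1/(9k)} .
\]
All claims now follow from Theorem~\ref{th:converse}.
\end{proof}

If $W\le1/2$ and $\theta_N\ge1/2$, the exponent of $R_N^*$ in~\eqref{eq:main} can be taken arbitrarily close to $1/3$. No estimator achieves a larger exponent on this class.

\begin{theorem}[Sharpness]\label{th:lower}
Let $f=\lambda$. There are constants $K,c>0$ such that the following holds for all large $n$, all $\tau\in[n^{-2},(\log n)^{-2}]$ and all $2\le N\le n/8$. For every estimator $\check f$ based on the graph there is a model satisfying~\eqref{B}, $W\le1/2$ and $\theta_N\ge1/2$, in which
\[
R_N^*\le\tau,\qquad\cE_N\le\tau,\qquad R_N(\check f)\ge c\,\big(\tau/\log^2n\big)^{1/3}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{apx:lower}.
\end{proof}

\section{Application to Specific Features and Models}\label{sec:appl}

\subsection{The law of the neighbourhood}

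Let $\pi_r(x)$ be the law, given $X_0=x$, of the rooted graph induced on the vertices within distance $r$ of the origin. It contains the degree distribution, the distribution of the observed clustering coefficient, and that of the number of vertices at each distance up to $r$. Call an estimator of $\pi_r(X_0)$ consistent if its total variation error, multiplied by $\ind\{0\in V_N\}$, tends to zero in probability.

\begin{corollary}\label{cor:law}
There are estimators $\hat\pi_r$, $r\ge1$, depending only on $K$ and on the estimates $\hat f$ for the various motifs, with the following property. Consider models satisfying~\eqref{B} and~\eqref{S} with $K,\alpha$ fixed, $N\to\infty$ and $N=n^{o(1)}$. If the genie can estimate $\pi_r(X_0)$ consistently for every $r$, then $\hat\pi_r$ is consistent for every $r$.
\end{corollary}
\begin{proof}
See Section~\ref{apx:law}.
\end{proof}

\subsection{Wireless networks}

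Let $F$ have a fixed bounded density $q$ on $\mathbb R^d$, and let $W(x,y)=\rho(\|x-y\|/r_n)$, with $\rho(\|\cdot\|)$ integrable and $nr_n^d$ bounded. For $f=\lambda$, the choice $c=\lambda(X_j)$ in~\eqref{eq:rough} gives
\[
\cE_N\le C\int\rho(\|u\|)\,\|q-q(\cdot+r_nu)\|_{L^2}^2\,du\to0 .
\]
By Theorem~\ref{th:cv}, the local degree distribution is estimated consistently on $V_N$ whenever $N\to\infty$, $N\le n$. The density need not be continuous, and $d$, $\rho$ and $r_n$ may be unknown.

\subsection{A hard connection function}

Condition~\eqref{S} cannot be dropped from Theorem~\ref{th:converse}. Take a large square-lattice torus, and insert two extra sites in each edge. Give each site the same large constant $\nu$-mass, and let $W=1$ on adjacent sites and $W=0$ otherwise. Then $\lambda$ takes one value on the original sites and another on the inserted ones. There is a giant component, and $\cE_N$ stays bounded away from zero when $N\to\infty$, $N=o(n)$.

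Yet $R_N^*\to0$. If the neighbours of the origin occupy two or more sites, they determine its site. If they occupy a single original site, the origin is at an inserted site. If they occupy a single inserted site, there are two candidate sites, and both are possible only if the component is confined to these three sites.

\section{Conclusions}\label{sec:concl}

In a soft latent feature network with bounded expected degrees, one number, the roughness~\eqref{eq:rough}, decides whether a motif density can be learned on the large components. If it does not vanish, then even the genie fails. If it vanishes, then a local weighted average succeeds, provided that the weight of each copy is computed with that copy left out, and that the scale is validated over many vertices.

\section{Future Work}\label{sec:future}

Without a lower bound on $\theta_N$, our exponent in~\eqref{eq:main} approaches $1/6$ as $\alpha\to\infty$, whereas Theorem~\ref{th:lower} only excludes exponents above $1/3$. We have not closed this gap. The term $1/m$ in~\eqref{eq:oracle} corresponds to the worst geometry, and one would like to replace it by the mean return probability of the walk. We also do not know which condition characterises consistency for hard connection functions.

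\appendix
\section{Proofs}\label{apx}

\subsection{Conventions and an exploration lemma}

Constants $C,c>0$ depend only on $K$ and $H$, and on $\alpha$ where~\eqref{S} is used. In Sections~\ref{apx:reduction}--\ref{apx:oracle} we put $\Delta:=\log m$, and $\lesssim$ hides a factor $C\Delta^\kappa$. We may assume that $\Delta\ge K^k$, since~\eqref{eq:oracle} is trivial for bounded $m$. The order of positive semidefinite matrices is written $\preceq$.

We often use the following \emph{counting bound}, obtained from the Mecke formula by integrating along a spanning tree. The expected number of $l$-tuples of distinct vertices that carry a given connected graph is at most $nK^{l-1}$. The same is true if some of the vertices are inserted and integrated against $\nu$. If one of them must also have degree above $\Delta$, then for fixed $l$ the bound gains a factor $\Prob(\mathrm{Poisson}(K)>\Delta-l)\le C/m$.

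Let $\Prob_p$ refer to the model with intensity $p\nu$. An \emph{exploration} starts at the origin and examines previously discovered vertices one at a time, possibly using extra randomness. Examining a vertex reveals its edges, and the features and anchor marks of its neighbours. If $x_1,x_2,\dots$ are the features of the examined vertices, put
\[
\Lambda_l:=\int W(x_l,y)\prod_{l'<l}\big(1-W(x_{l'},y)\big)\,\nu(dy)\le K .
\]
Let $r$ be the number of vertices examined when the exploration stops, $U$ the number of vertices discovered other than the origin, and $h:=U-p\sum_{l\le r}\Lambda_l$.

\begin{lemma}\label{lem:explore}
Let $0<p\le1$, and let the event $\cB$ be determined by an exploration. Then
\[
p\,\partial_p\Prob_p(\cB)=\E_p[\ind_\cB\,h],\qquad p^2\partial_p^2\Prob_p(\cB)=\E_p[\ind_\cB\,(h^2-U)] .
\]
Moreover $\E_ph^2\le K\E_pr$, and $h^2+|h|+U\le\Theta\,r\log^2(2r)$ for a random variable $\Theta$ with $\Prob_p(\Theta>u)\le Ce^{-c\sqrt u}$.
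\end{lemma}
\begin{proof}
Only the law of the number $P$ of vertices other than the origin depends on $p$. Hence the two left-hand sides equal $\E_p[\ind_\cB(P-pn)]$ and $\E_p[\ind_\cB((P-pn)^2-P)]$. At each stage, the undiscovered vertices form a Poisson process, thinned by the requirement of having no examined neighbour. Given the whole exploration, $P-U$ is therefore Poisson with mean $p(n-\sum_{l\le r}\Lambda_l)$. Taking conditional expectations gives both identities.

For the same reason, the number of vertices discovered at step $l$ is conditionally Poisson$(p\Lambda_l)$. So $h=h_r$ for a stopped martingale $(h_l)$ whose increments have conditional variance at most $K$, and $\E_ph^2\le K\E_pr$. For $u\ge1$, Bernstein's inequality gives $\Prob_p(h_l^2>ul\log^2(2l))\le2\exp\{-c\sqrt u\log(2l)\}$. For large $u$ we sum this over $l$, and we use $U\le Kr+|h|$.
\end{proof}

\subsection{Reduction to pairs of insertions}\label{apx:reduction}

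Call a copy $(i,J)$ \emph{tame} if all vertices within distance $k$ of $J$ have degree at most $\Delta$. By the counting bound, the expected number of copies that are not tame is at most $Cn/m$.

Fix $G$ with its features and anchors. An \emph{insertion} consists of a vertex $i$ of $G$ and a tuple $J$ of $k$ new non-anchor vertices, with their features and edges, such that $(i,J)$ is a copy in $G+J$. We denote it simply by $J$, and the root of a second insertion $J'$ is always called $i'$. Insertions are measured by summing over $i$, integrating each new feature against $(1-1/m)\nu$, and drawing the new edges from the model. Let $\sigma$ be the restriction of this measure to the insertions that are tame in $G+J$. For $o\in\cA$, define
\[
\xi_o:=\sum_{\substack{(i,J)\text{ tame in }G\\J\cap\cA=\emptyset}}S^{G-J}(o^+,i^+)-\int S^G(o^+,i^+)\,\sigma(dJ).
\]

For any set $J$ of new vertices, collect the mass and edge terms of $v^\top Q^{G+J}v$ that involve a lift of $J$, and minimise their sum over the values of $v$ at these lifts. The result is a quadratic form $v^\top B_Jv$, with $B_J\succeq0$ supported on the lifts of the neighbours of $J$. By the Schur complement formula, the restriction of $S^{G+J}$ to the lifts of $G$ is $(Q+B_J)^{-1}$. Put
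\[
\Gamma_J:=S-(Q+B_J)^{-1},\qquad\Pi_J:=Q^{1/2}\Gamma_JQ^{1/2},\qquad\Pi:=\int\Pi_J\,\sigma(dJ).
\]
Then $0\preceq\Pi_J\prec I$, and for tame insertions $\Pi_J$ has rank at most $2k\Delta$. Finally, let
\[
T(J,J'):=b\sum_{o\in\cA}\Gamma_{J'}(o^+,i^+)\,\Gamma_J(o^+,i'^+).
\]

\begin{lemma}\label{lem:pairs}
We have $|T|\le4/b$, and
\[
b\,\E\sum_{o\in\cA}\xi_o^2\le\frac{Cn}m+\E\iint|T(J,J')|\,\sigma(dJ)\,\sigma(dJ').
\]
\end{lemma}
\begin{proof}
The computation is that of the isometry for Kabanov--Skorohod integrals; cf.~\cite{Last}. Let $u(J;G)\in\mathbb R^{\cA}$ have entries $\sqrt b\,S^G(o^+,i^+)$ if $J$ is tame in $G+J$, and be zero otherwise. By~\eqref{eq:green}, $S(o^+,i^+)\le1/b$ and $b\sum_{o\in\cA}S(o^+,i^+)\le1$ in any graph. All such vectors therefore have norm at most $b^{-1/2}$, and likewise $|T|\le4/b$.

Expand the square of the sum minus the integral. Pairs in which $J$ meets $J'\cup\{i'\}$, or $J'$ contains $i$, contribute at most $Cn/b$ by the counting bound. For the other pairs, apply the Mecke formula to each summed tuple. The four resulting terms combine to
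\[
\E\iint\big\langle u(J;G+J')-u(J;G),\ u(J';G+J)-u(J';G)\big\rangle ,
\]
where we integrate over all pairs of insertions, and also draw the edges between $J$ and $J'$.

Call a pair \emph{near} if $J$ and $J'$ are within distance $k+1$ in $G+J+J'$, and \emph{far} otherwise. By the counting bound, near pairs have expected measure at most $Cn$, so they contribute at most $Cn/b$. In a far pair, neither insertion affects the tameness of the other. The integrand then equals $T(J,J')$ if both are tame, and zero otherwise.
\end{proof}

\subsection{A deterministic inequality}\label{apx:det}

\begin{lemma}\label{lem:det}
For every realisation of $G$ and $\cA$,
\[
\iint|T(J,J')|\,\sigma(dJ)\,\sigma(dJ')\le\frac{C\Delta^2}m\,\tr\Pi^2 .
\]
\end{lemma}
\begin{proof}
Call a component of $G$ \emph{heavy} if it has at least $m$ vertices or contains an anchor, and \emph{light} otherwise.

\emph{Step 1: blocks.} Take a component of the cover lying above a heavy component, and follow a depth-first tour of a spanning tree. List the vertices of even depth at their first visit, and those of odd depth at their last visit~\cite{Sekanina}. Consecutive vertices of the list are at most three steps of the tour apart, and the tour uses each edge twice. Hence the squared increments of any $v$ along all these lists sum to at most $6v^\top Lv$.

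Cut each list into consecutive \emph{blocks} of between $m$ and $2m$ vertices. A list with fewer than $m$ vertices contains a lift of an anchor, and forms one block. Every block $I$ has total mass at least $b$. Let $q_I(v)$ be $\sum_{a\in I}\mu_av_a^2$ plus $m^2$ times the sum of the squared increments along $I$. Comparing $v_a$ with the value of smallest modulus in $I$, we get
\begin{equation}\label{eq:block}
\max_{a\in I}v_a^2\le\frac Cm\,q_I(v),\qquad\sum_Iq_I(v)\le6\,v^\top Qv .
\end{equation}

\emph{Step 2: chaining.} Put $\beta_I:=\int\max_{a\in I}\Gamma_J(a,a)\,\sigma(dJ)$. We claim that
\begin{equation}\label{eq:chain}
\sum_I\beta_I^2\le C\Delta^4m^{-2}\tr\Pi^2 .
\end{equation}
We use the dyadic decomposition of Rademacher and Menshov. Let $e_0,e_1,\dots$ be the unit vectors of the successive vertices of $I$. For $s\ge0$ with $2^s\le2m$, let $Z_s(I)$ consist of those vectors $e_{(u+1)2^s}-e_{u2^s}$, $u=0,1,\dots$, that are defined. For the first $s$ with $2^s>2m$, let $Z_s(I):=\{e_0\}$. There are at most $C\Delta$ levels $s$, and $|Z_s(I)|\le4m2^{-s}$. Each $e_l$ is a sum of at most one vector from each level. Since $\Gamma_J\succeq0$, writing $y:=S^{1/2}z$ we obtain
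\[
\beta_I\le C\Delta\sum_s\sum_{z\in Z_s(I)}y^\top\Pi y .
\]
By Cauchy--Schwarz and~\eqref{eq:block}, $\sum_I\sum_{z\in Z_s(I)}zz^\top\preceq\delta_sQ$ with $\delta_s:=C2^sm^{-2}$. So the corresponding sum of the matrices $yy^\top$ has norm at most $\delta_s$, and in particular $\|y\|^2\le\delta_s$. Therefore
\begin{align*}
\sum_I\Big(\sum_{z\in Z_s(I)}y^\top\Pi y\Big)^2
&\le4m2^{-s}\sum_I\sum_{z\in Z_s(I)}\|y\|^2\,y^\top\Pi^2y\\
&\le4m2^{-s}\delta_s^2\tr\Pi^2\le Cm^{-2}\tr\Pi^2 .
\end{align*}
Summing over the levels gives~\eqref{eq:chain}.

\emph{Step 3: both roots in heavy components.} Let $D$ be the diagonal matrix with entry $b$ at $o^+$ for $o\in\cA$, and zero elsewhere. As $D\preceq Q$, the matrix $\Omega:=S^{1/2}DS^{1/2}$ has norm at most one. Now $T$ is the $(i'^+,i^+)$ entry of
\[
\Gamma_JD\Gamma_{J'}=\big(S^{1/2}\Pi_J^{1/2}\big)\big(\Pi_J^{1/2}\Omega\Pi_{J'}^{1/2}\big)\big(\Pi_{J'}^{1/2}S^{1/2}\big).
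\]
Bounding the middle factor by its Frobenius norm gives
\[
T^2\le\tr(\Pi_J\Omega\Pi_{J'}\Omega)\cdot\Gamma_J(i'^+,i'^+)\,\Gamma_{J'}(i^+,i^+).
\]
The first factor is non-negative, and integrates to at most $\tr(\Pi\Omega\Pi\Omega)\le\tr\Pi^2$. For the second, let $\beta_{I,I'}$ be the part of the integral $\beta_{I'}$ that comes from insertions with $i^+\in I$. Over the pairs under consideration, this factor integrates to at most
\[
\sum_{I,I'}\beta_{I,I'}\beta_{I',I}\le\sum_{I,I'}\beta_{I,I'}^2\le\sum_{I'}\beta_{I'}^2 .
\]
By Cauchy--Schwarz and~\eqref{eq:chain}, these pairs contribute at most $C\Delta^2m^{-1}\tr\Pi^2$.

\emph{Step 4: a root in a light component $\cC$.} Call an insertion a \emph{bridge for $\cC$} if it has a neighbour in $\cC$ and a neighbour in a heavy component. Suppose that $i'\in\cC$ and $T(J,J')\ne0$. For some anchor $o$, both $\Gamma_J(o^+,i'^+)$ and $\Gamma_{J'}(o^+,i^+)$ are then non-zero. The component of $o$ is heavy. The first condition forces $J$ to join it to $\cC$, and the second forces $J'$ to have a neighbour in it. So $J$ and $J'$ are both bridges for $\cC$. By symmetry, the remaining pairs contribute at most
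\begin{equation}\label{eq:light}
\frac8b\sum_{\cC\text{ light}}\sigma(\text{bridges for }\cC)^2 .
\end{equation}

Let $\phi_\cC$ be the indicator of the set $\tilde\cC$ of lifts of $\cC$, scaled to unit norm. Since $Q\phi_\cC=\phi_\cC$, we have $\phi_\cC^\top\Pi_J\phi_\cC=1-\phi_\cC^\top S^{G+J}\phi_\cC$. Let $J$ be a bridge for $\cC$. As $J\cup\{i\}$ is connected, each $a\in\tilde\cC$ is joined to a block by a path of length at most $m+k+2$ in the cover of $G+J$. Cauchy--Schwarz along this path, and~\eqref{eq:block} on the heavy components, give for every $v$
\[
v_a^2\le\frac Cm\Big(v^\top Q^{G+J}v-\sum_{c\in\tilde\cC}v_c^2\Big).
\]
Summing over the at most $2m$ vertices $a\in\tilde\cC$ and rearranging, we find
\[
\langle\phi_\cC,v\rangle^2\le\sum_{a\in\tilde\cC}v_a^2\le(1-c)\,v^\top Q^{G+J}v .
\]
This means that $\phi_\cC^\top S^{G+J}\phi_\cC\le1-c$, i.e., $\phi_\cC^\top\Pi_J\phi_\cC\ge c$. The $\phi_\cC$ are orthonormal, so~\eqref{eq:light} is at most $Cm^{-1}\sum_\cC(\phi_\cC^\top\Pi\phi_\cC)^2\le Cm^{-1}\tr\Pi^2$.
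\end{proof}

\subsection{The second derivative of the log-determinant}\label{apx:logdet}

\begin{lemma}\label{lem:logdet}
$\E\tr\Pi^2\lesssim n$.
\end{lemma}
\begin{proof}
Let $\Phi(G):=\log\det Q^G$ and $D_J\Phi(G):=\Phi(G+J)-\Phi(G)$.

\emph{Step 1: second differences.} Let $J,J'$ be sets of new vertices, anchors or not, with no edge between them. The perturbation caused by $J\cup J'$ is then $B_J+B_{J'}$, and the determinants of the new diagonal blocks cancel in $D_JD_{J'}\Phi$. With $A:=S^{1/2}B_JS^{1/2}$ we have $\Pi_J=A(I+A)^{-1}$, and similarly for $A'$ and $J'$. Since
\[
(I+A)^{-1}(I+A+A')(I+A')^{-1}=I-\Pi_J\Pi_{J'},
\]
and $\Pi_J\Pi_{J'}$ has its eigenvalues in $[0,1)$, we obtain
\begin{equation}\label{eq:submod}
-D_JD_{J'}\Phi=-\log\det(I-\Pi_J\Pi_{J'})\ge\tr(\Pi_J\Pi_{J'})\ge0 .
\end{equation}

\emph{Step 2: reduction to single vertices.} We have $\tr\Pi^2=\iint\tr(\Pi_J\Pi_{J'})\,d\sigma\,d\sigma$. Draw the edges between $J$ and $J'$ as before. Near pairs contribute at most $Cn\Delta$ in expectation, by the bound on the rank. For a far pair we use~\eqref{eq:submod} and the telescoping sum
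\[
-D_JD_{J'}\Phi(G)=\sum_{l,l'=1}^k-D_{j_l}D_{j'_{l'}}\Phi\big(G+\{j_1,\dots,j_{l-1}\}+\{j'_1,\dots,j'_{l'-1}\}\big),
\]
whose terms are non-negative, again by~\eqref{eq:submod}.

Fix $l,l'$, and write $x=j_l$, $y=j'_{l'}$. Of the conditions that the pair is tame and far, we retain only that $x\not\sim y$, and that the balls of radius $k$ around $x$ and $y$ have degrees at most $\Delta$ when the later vertices of $J,J'$ are absent. Each later vertex has an earlier neighbour in its copy, so integrating out these vertices costs a factor at most $K^{2k}$. The Mecke formula turns the integral over the earlier vertices into a sum over vertices of $G$. These, and the two roots, lie in the two balls, so the sum has at most $(1+\Delta)^{2k^2}$ terms. Thus
\[
\E\tr\Pi^2\lesssim n+\E\iint\ind\{x\not\sim y\}\,(-D_xD_y\Phi)\,\nu(dx)\,\nu(dy).
\]
Here we let $x$ and $y$ be anchors with probability $1/m$, which only adds non-negative terms.

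Inserting $x$ adds two masses, and $2\deg x$ terms of rank one and norm $2m^2$, to a matrix that is at least the identity. Hence $0\le D_x\Phi\le C\Delta(1+\deg x)$. Removing the indicator therefore changes the last integral by at most $Cn\Delta$. By the Mecke formula, the integral of $D_xD_y\Phi$ has expectation $\E[\Phi\cdot((P-n)^2-P)]$, with $P$ the number of vertices, and this equals $\partial_p^2\E_p\Phi$ at $p=1$. It remains to bound this derivative.

\emph{Step 3: the derivative.} Let $S_t:=(M+tL)^{-1}$, so that
\[
\Phi=\log\det M+\int_0^{m^2}\tr(I-S_tM)\,\frac{dt}t .
\]
Run the killed walk with edge rate $t$ from $0^+$. Let $\cB_t$ be the event that it is killed at $0^+$, and $g_t(p):=\Prob_p(\cB_t)$. Then $\E_p\tr(I-S_tM)=2pn(1-g_t(p))$, and $\E_p\log\det M$ is linear in $p$. By Fubini's theorem, at $p=1$,
\begin{equation}\label{eq:second}
\partial_p^2\E_p\Phi=-2n\int_0^{m^2}(2g_t'+g_t'')\,\frac{dt}t .
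\end{equation}
The walk defines an exploration, in which a vertex is examined when one of its lifts is first visited. By Lemma~\ref{lem:explore},
\begin{equation}\label{eq:gt}
|2g_t'+g_t''|\le2\,\E\big[\ind_\cB\,\Theta\,r\log^2(2r)\big]\quad\text{for both }\cB=\cB_t\text{ and }\cB=\cB_t^{\rm c}.
\end{equation}

We need three estimates:
\begin{equation}\label{eq:three}
\E[r\,\ind_{\cB_t}]\le1,\qquad\E r^2\le C(1+t^2),\qquad\Prob(\cB_t^{\rm c})\le Kt .
\end{equation}
For the first, note that the walk from $a$ visits $c$ and is killed at $a$ with probability $\{S_t(a,c)/S_t(c,c)\}\,S_t(c,a)\mu_a\le S_t(c,a)\mu_a$. The sum over $a$ is at most one. Summing over $c$, taking expectations and dividing by $2n$ gives the claim. For the other two, $r-1$ is at most the number of jumps of the unkilled walk before an independent standard exponential time, and $\cB_t^{\rm c}$ requires a jump. The counting measure is stationary for this walk, and its jump rate is $t$ times the degree. The number of jumps thus has mean at most $Kt$ and, on subtracting its compensator, second moment at most $C(t+t^2)$.

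For any event $\cB$, H\"older's inequality with exponents $4$, $12$ and $3/2$ gives
\begin{equation}\label{eq:holder}
\E\big[\ind_\cB\,\Theta\,r\log^2(2r)\big]\le C\,\Prob(\cB)^{1/4}(1+t^2)^{2/3}.
\end{equation}
For $t\le1$ we take $\cB=\cB_t^{\rm c}$, and find $|2g_t'+g_t''|\le Ct^{1/4}$. For $1\le t\le m^2$ we take $\cB=\cB_t$ in~\eqref{eq:gt}. The event $\{\Theta\le\Delta^3,\ r\le m^{10}\}$ contributes at most $C\Delta^5$, by~\eqref{eq:three}. Its complement has probability at most $Cm^{-16}$, and contributes at most $C$, by~\eqref{eq:holder}. So~\eqref{eq:second} is at most $Cn\Delta^6$ in modulus.
\end{proof}

\subsection{Proof of the oracle bound}\label{apx:oracle}

\emph{Noise.} Define $f_i^{\rm t}$ by letting $(1-1/m)^kf_i^{\rm t}$ be the $\sigma$-measure of the insertions with root $i$. It does not depend on the anchors, and $0\le f_i^{\rm t}\le f_i$. Put
\[
\zeta_o:=\sum_{(i,J)\text{ tame},\ o\notin J}w_{oi}(G-J)-\sum_iw_{oi}(G)f_i^{\rm t}.
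\]
Given the graph, the features and $o\in\cA$, the mean of $\xi_o$ is $(1-1/m)^k\zeta_o$. By Jensen's inequality and Lemmas~\ref{lem:pairs}--\ref{lem:logdet},
\[
\E\sum_o\zeta_o^2\le Cm\,\E\sum_{o\in\cA}\xi_o^2\lesssim\frac nm .
\]
The numerator in~\eqref{eq:est} differs from $\sum_iw_{oi}f_i+\zeta_o$ by at most
\[
\zeta_o':=\sum_{(i,J)\text{ not tame},\ o\notin J}w_{oi}(G-J)+\sum_iw_{oi}(G)(f_i-f_i^{\rm t}).
\]
By~\eqref{eq:green}, $\sum_ow_{oi}\le1$ in any graph. Also $\E\sum_i(f_i-f_i^{\rm t})$ is the expected number of copies that are not tame. Hence $\E\sum_o\zeta_o'\le Cn/m$.

\emph{Denominator.} Let $o\in V_N$. Then $o^+$ lies in a connected set of $m$ vertices of the cover. Comparing with the value of smallest modulus in this set gives $v_{o^+}^2\le(2/m)\,v^\top(I+m^2L)v$ for all $v$. So $S^\circ(o^+,c)\le S^\circ(o^+,o^+)\le2/m$ for all $c$. By~\eqref{eq:green},
\[
\E\Big[\sum_cS(o^+,c)\,\Big|\,G,\ o\in\cA\Big]\ge1-b\Big(2\cdot\frac2m+\frac1m\Big)=\frac12 .
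\]
The equation $QS=I$ at $j^-$ shows that $S(o^+,j^-)\le\sum_{i\sim j}S(o^+,i^+)$. It follows that $\sum_i(1+\deg i)w_{oi}\ge1/2$. The terms with $\deg i>\Delta$, summed also over $o$, have expectation at most $Cn/m$. By Markov's inequality, $\sum_iw_{oi}\ge1/(4+4\Delta)$ for all $o\in V_N$ outside an exceptional set of expected size at most $Cn/m$.

\emph{Bias.} Put $\zeta_o'':=\sum_iw_{oi}(f_i-f_o)$. For $j\in V_N$, let $v_{j^+}:=f_j$, and let $v_{j^-}$ be the mean of $f_i$ over $i\sim j$. Set $v:=0$ elsewhere. Then $\E\,v^\top Lv=n\cE_N$, and by Cauchy--Schwarz and~\eqref{eq:green},
\[
\sum_{o\in V_N}(\zeta_o'')^2\le\sum_{a,c}S^\circ(a,c)(v_a-v_c)^2=2v^\top(I-S^\circ)v\le2m^2v^\top Lv .
\]

Both $\hat f_o^{(m)}$ and $f_o$ lie in $[0,\Delta]$. The squared error is thus at most $\Delta^2$ on the exceptional set, and at most $C\Delta^2\{\zeta_o^2+\zeta_o'+(\zeta_o'')^2\}$ on the rest of $V_N$. Summing over $o$ proves Theorem~\ref{th:oracle}.\qed

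\subsection{Proof of the adaptive bound}\label{apx:cv}

We may assume that $n$ is large, so that $\varepsilon\le1/2$. The graph $G'$ follows the model with intensity $(1-\varepsilon)\nu$, whose motif density is $(1-\varepsilon)^kf$. The double sum in~\eqref{eq:rough} can only decrease when vertices are deleted. With $\ell(m):=\sum_{i\in V_N'}\{\hat f_i^{(m)}(G')-f_i\}^2$, Theorem~\ref{th:oracle} therefore gives
\[
\E\ell(m)\le Cn(\log m)^\kappa(m^2\cE_N+1/m)+Cn\varepsilon^2 .
\]

Up to a term that does not depend on $m$, we have $\mathrm{CV}(m)=\ell(m)-2\chi_m$, where $\chi_m:=\sum_{i\in V_N'}\hat f_i^{(m)}(G')(Y_i-f_i)$. Hence $\ell(\hat m)\le\min_m\ell(m)+4\max_m|\chi_m|$. Given $G'$ and its features, $Y_i$ has mean $f_i$. By the Mecke formula, only pairs of copies that share a validation vertex contribute to the conditional variance of $\chi_m$. Such a pair is connected and has at least $k$ validation vertices, so the expected number of these pairs is at most $Cn\varepsilon^k$. Thus $\E\chi_m^2\le Cn\varepsilon^{-k}\log^2n$. As there are at most $C\log n$ candidates, $\E\max_m|\chi_m|\le Cn^{7/8}\log^2n$.

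Each vertex of $V_N\setminus V_N'$ adds at most $K^{2k}$ to the loss. The event $\{0\in V_N\}$ is determined by examining at most $N$ vertices. By Lemma~\ref{lem:explore}, $\partial_p\Prob_p(0\in V_N)\le2\sqrt{KN}$ for $p\in[1/2,1]$, and so
\[
\E|V_N\setminus V_N'|=n\Prob_1(0\in V_N)-(1-\varepsilon)n\Prob_{1-\varepsilon}(0\in V_N)\le Cn\varepsilon\sqrt N\le Cn^{1-1/(4k)} .
\]
Restricting $m$ to powers of two costs a constant factor. Theorem~\ref{th:cv} follows.\qed

\subsection{Proof of the converse}\label{apx:converse}

Put $s(y):=\min_c\int W(x,y)(f(x)-c)^2\,\nu(dx)$, with minimiser $c(y)\in[0,K^k]$. Condition on $G$ and its features, and then add the origin. Given $X_0=x$, the origin has $j$ as its only neighbour with probability $W(x,X_j)P_j(x)$, where $P_j(x):=\prod_{l\ne j}(1-W(x,X_l))$. On this event the genie's optimal estimate is a number $c_j\in[0,K^k]$ that does not depend on $x$. If $j$ is in a component of $G$ with at least $N$ vertices, then $0\in V_N$. Consider the positive functional
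\[
\Psi(\psi):=\frac1n\,\E\sum_{j\in V_N}\int W(x,X_j)\,(f(x)-c_j)^2\,\psi_j(x)\,\nu(dx).
\]
We have just shown that $\Psi(P)\le R_N^*$. By the Mecke formula and~\eqref{S},
\[
\E\sum_jW(x,X_j)P_j(x)^{-\alpha}=\lambda(x)\exp\int\big\{(1-W(x,y))^{-\alpha}-1\big\}\nu(dy)\le Ke^K,
\]
so that $\Psi(P^{-\alpha})\le C$. The Mecke formula and H\"older's inequality now give
\begin{equation}\label{eq:pendant}
\int\theta_Ns\,dF\le\Psi(1)\le\Psi(P)^{\alpha/(1+\alpha)}\,\Psi(P^{-\alpha})^{1/(1+\alpha)}\le C(R_N^*)^{\alpha/(1+\alpha)} .
\end{equation}

Let $\Sigma:=\sum_{i\sim0}(f_i-c(X_0))^2$, so that $\cE_N\le\E[\Sigma\,\ind\{0\in V_N\}]$. Given $X_0=y$, the variable $\Sigma$ is compound Poisson, with mean $s(y)$ and second moment at most $s(y)^2+K^{2k}s(y)\le Cs(y)$. By Cauchy--Schwarz,
\[
\cE_N\le C\int\sqrt{\theta_Ns}\,dF\le C\Big(\int\theta_Ns\,dF\Big)^{1/2}.
\]
If $\theta_N\ge\theta$, then also $\cE_N\le\int s\,dF\le\theta^{-1}\int\theta_Ns\,dF$. Together with~\eqref{eq:pendant}, this proves Theorem~\ref{th:converse}.\qed

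\subsection{Proof of sharpness}\label{apx:lower}

Let $F$ be uniform on a cycle of $\lfloor n/(100\log n)\rfloor$ sites, so that each site has $\nu$-mass $w\sim100\log n$. For a large constant $A$ and a function $g$ on the sites with values in $[0,1]$, let
\[
W(x,y):=\frac Aw\,\big(1+g(x)+g(y)\big)\,\ind\{|x-y|\le1\}.
\]
Then $\lambda(x)=A\{3+4g(x)+g(x-1)+g(x+1)\}\le9A$, and $W\le1/2$ for large $n$.

With probability tending to one, every site holds between $w/2$ and $2w$ vertices. Given this, consider pairs of disjoint sets of at least $w/8$ vertices each, taken from two adjacent sites. The probability that some such pair is joined by no edge is at most $n3^{4w}e^{-Aw/64}$, which tends to zero for large $A$. If every pair is joined, then each site contains a connected set of at least $w/8$ vertices, since otherwise its components could be grouped into an unjoined pair. These sets lie in one component, with at least $n/8$ vertices. The origin attaches to it with probability at least $1-e^{-A/8}$. Hence $\theta_N\ge1/2$.

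Let $\ell:=\lceil(\tau w)^{-1/3}\rceil$, which tends to infinity and is of smaller order than the number of sites. Let $\delta^2:=c_0/(w\ell)$, with $c_0$ a small constant. Place as many disjoint arcs of length $\ell$ on the cycle as possible. On each arc independently, let $g$ be, with equal probability, either zero or the tent of height $\delta$ that vanishes at both ends. Put $g:=0$ elsewhere.

Across any edge, $\lambda$ changes by at most $C\delta/\ell$. The genie can report the value of $\lambda$ at a neighbour. So both $R_N^*$ and $\cE_N$ are at most $C\delta^2/\ell^2\le\tau$, if $c_0$ is small.

We finish with Assouad's method. Fix $X_0=x$ in the middle half of an arc, and fix $g$ on the other arcs. The two possible values of $\lambda(x)$ differ by at least $\delta$. The two models differ on an expected number of at most $C\ell w^2$ pairs of vertices, each of which contributes at most $C\delta^2/w$ to the Kullback--Leibler divergence. For small $c_0$, their total variation distance is therefore at most $1/4$. The event $\{0\in V_N\}$ has probability at least $1/2$ in both, so the two conditional risks add up to at least $(\delta^2/2)(1/2-1/4)$. Averaging over $x$ and $g$ yields a model with $R_N(\check f)\ge c\delta^2\ge c'(\tau/w^2)^{1/3}$. This proves Theorem~\ref{th:lower}.\qed

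\subsection{Proof of the corollary}\label{apx:law}

Write $f_H$ for the density of the motif $H$. Let $\mathcal P$ be the set of all sequences $(\pi_r(x))_{r\ge1}$ that arise under~\eqref{B}, closed under coordinatewise convergence in total variation. The size of a ball is dominated by that of a Galton--Watson tree with Poisson$(K)$ offspring, cut at the same depth. Hence $\mathcal P$ is compact, and rooted motif counts have uniformly bounded second moments. Each $f_H$ is therefore a uniformly continuous function on $\mathcal P$. If the genie is consistent for all $\pi_r$, it is thus consistent for all $f_H$, and by Theorem~\ref{th:main} so are all $\hat f_H$.

The functions $f_H$ separate the points of $\mathcal P$. To see this, fix a rooted graph $\mathsf g$ of radius at most $r$, with $l$ vertices. Up to a symmetry factor, the indicator that the ball equals $\mathsf g$ is the sum, over induced rooted embeddings of $\mathsf g$, of $\ind\{Y=0\}$. Here $Y$ is the number of further vertices adjacent to an embedded vertex of depth less than $r$. Replace $\ind\{Y=0\}$ by $\sum_{j<u}(-1)^j\binom Yj$. By the Bonferroni inequalities and the Mecke formula, the expectation changes by at most $K^l(Kl)^u/u!$. By inclusion--exclusion, the new expectation is a fixed affine combination of motif densities. So $\pi_r(x)(\mathsf g)$ is a uniform limit of such combinations, as $u\to\infty$.

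Enumerate the motifs as $H_1,H_2,\dots$, and let $(\hat\pi_r)_{r\ge1}$ be a measurable minimiser over $\pi\in\mathcal P$ of $\sum_j2^{-j}\min\{1,|\hat f_{H_j}-f_{H_j}(\pi)|\}$, with the estimates evaluated at the origin. On $\{0\in V_N\}$, this criterion tends to zero in probability at the true sequence. The map $\pi\mapsto(f_{H_j}(\pi))_j$ is continuous and injective on a compact set, so its inverse is uniformly continuous. Corollary~\ref{cor:law} follows.\qed

\end{document}
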